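\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\hv}{\hat{\mathbf{v}}}
\newcommand{\bv}{\bar{\mathbf{v}}}
\newcommand{\bu}{\bar{\mathbf{u}}}
\newcommand{\blam}{\bar{\boldsymbol{\lambda}}}
\newcommand{\E}{\mathbb{E}}
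\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Large-scale Partial AUC Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial AUC evaluates a classifier on a chosen range of false positive rates, and optimizing it leads to a difference-of-convex (DC) program with two non-smooth components. Yao, Lin and Yang (2022) showed that a stochastic double-loop method finds a nearly $\epsilon$-critical point of this program in $\tilde O(\epsilon^{-6})$ iterations. We give a short, self-contained proof for the same algorithm, assumptions and step sizes. The proof follows a single quantity, the optimality gap of the inner problem. One inequality, obtained by sorting, shows that a small gap yields a good warm start for the next inner problem. No separate convergence result for the thresholds is needed, and no smoothness of the Moreau envelope or continuity of the proximal mapping is used. We also make three corrections to the printed statement, none of which changes the rate. One is a hypothesis already used in the original proof, and examples show that the other two cannot be omitted.
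\end{abstract}

\section{Introduction}

In applications such as medical screening, only some false positive rates (FPRs) are acceptable. A classifier is then judged by the partial area under its ROC curve (pAUC) over those rates \citep{dodd2003}. This criterion is hard to optimize on large data sets. The contribution of a negative example depends on its rank among all negative examples, so a mini-batch does not give an unbiased subgradient.

\citet{yao2022} addressed this difficulty with the method AGD-SBCD. Its outer loop is an approximate gradient descent (AGD) on a difference of two Moreau envelopes. Its inner loop estimates the two proximal points by stochastic block coordinate descent (SBCD), using one auxiliary threshold per positive example. Their main theorem bounds the total number of iterations by $\tilde O(\epsilon^{-6})$.\footnote{The notation $\tilde O$ hides logarithmic factors. All norms are Euclidean and all logarithms are natural.} As they explain, the difficulty lies in the thresholds. These are unconstrained, the inner problem is not strongly convex in them, and each inner run starts from the thresholds returned by the previous one. One has to show that these warm starts do not deteriorate.

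\emph{In this paper we prove their theorem by an induction on the inner optimality gap alone, using only elementary convexity.} The main tool is Lemma~\ref{lem:sort}. It bounds the distance from the computed thresholds to the optimal thresholds at \emph{any} model parameter, so it leads from the output of one inner run directly to the input of the next. Remark~\ref{rem:statement} compares our statement with the printed one, and Remark~\ref{rem:proof} compares the proofs. The result includes the minimization of the sum of ranked range (SoRR) loss of \citet{hu2020}.

\section{Related Works}

Cutting plane methods optimize the pAUC of linear models \citep{narasimhan2017}, and \citet{zhu2022} give stochastic methods for FPR ranges that start at zero. For a general range, the formulation, the algorithm and the theorem studied here are due to \citet{yao2022}. So is the idea that linear growth in the thresholds keeps the warm starts bounded, which we use in a different form. Their proof is the only one of this theorem that we know.

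Smoothing the two components of a DC function separately is classical \citep{hiriart1991}. Gradient descent on the smoothed function was analyzed by \citet{themelis2020} and \citet{sun2023}. Both papers contain the first claim of our Lemma~\ref{lem:descent} and versions of the second for exact proximal points. Solving proximal subproblems by a stochastic subgradient method follows \citet{davis2019}. The threshold formula for a top-$l$ sum comes from \citet{rockafellar2000} and \citet{ogryczak2003}, and our inner estimate is the standard one for averaged stochastic subgradient steps \citep{nemirovski2009}. We prove all that we need from these works.

Among later works, the closest is \citet{hu2024}, who obtain $O(\epsilon^{-4})$ with a different, single-loop method. They require either unbiased subgradients of the two components or a representation of them as maxima of strongly concave functions, and the pAUC formulation provides neither. They also mention the effective SBCD step size $\mu\eta/(\mu+\eta)$, which we use in Appendix~\ref{app:prop}. The recent DC analyses of \citet{chayti2025}, \citet{li2026} and \citet{kabgani2026} concern other algorithms.

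\section{Preliminary}

Take positive examples $\vx_1^+,\dots,\vx_{N_+}^+$, negative examples $\vx_1^-,\dots,\vx_{N_-}^-$, a score function $h_\vw$ with parameter $\vw\in\R^p$, and a non-increasing loss $\ell$. Put $s_{ij}(\vw)=\ell(h_\vw(\vx_i^+)-h_\vw(\vx_j^-))$. Let $s_{i[j]}(\vw)$ be the $j$th largest of $s_{i1}(\vw),\dots,s_{iN_-}(\vw)$, with the conventions $s_{i[0]}=+\infty$ and $s_{i[N_-+1]}=-\infty$. For integers $0\le m<n\le N_-$, the surrogate problem for the pAUC on the FPR range $[m/N_-,n/N_-]$ is
\begin{equation}\label{eq:problem}
F^*=\inf_{\vw}\big\{F(\vw):=f^n(\vw)-f^m(\vw)\big\},\qquad
f^l(\vw):=\sum_{i=1}^{N_+}\sum_{j=1}^{l}s_{i[j]}(\vw).
\end{equation}
Throughout, $l$ is $m$ or $n$. We use only the following properties of the functions $s_{ij}$, so SoRR minimization is the case $N_+=1$.

\begin{assumption}\label{ass}
(a) Every $s_{ij}$ is differentiable with an $L$-Lipschitz gradient. (b) $\|\nabla s_{ij}(\vw)\|\le B$ for all $i$, $j$ and $\vw$. (c) $F^*>-\infty$.
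\end{assumption}

We take $B>0$, since otherwise $f^m$ and $f^n$ are constant. For $1\le j\le N_-$, the function $s_{i[j]}=\max_{|A|=j}\min_{j'\in A}s_{ij'}$ is $B$-Lipschitz. Hence $f^l$ is Lipschitz with constant
\[
B_l:=N_+lB .
\]
For thresholds $\vlam\in\R^{N_+}$, define
\begin{align*}
g^l(\vv,\vlam)&:=\sum_{i=1}^{N_+}\Big(l\lambda_i+\sum_{j=1}^{N_-}[s_{ij}(\vv)-\lambda_i]_+\Big),\\
\Lambda_l(\vv)&:=\big\{\vlam\in\R^{N_+}: s_{i[l+1]}(\vv)\le\lambda_i\le s_{i[l]}(\vv)\text{ for all }i\big\}.
\end{align*}

\begin{lemma}\label{lem:sort}
Under Assumption~\ref{ass}, $g^l(\vv,\vlam)=f^l(\vv)$ for $\vlam\in\Lambda_l(\vv)$, and for all $\vu$, $\vv$ and $\vlam$,
\[
\dist(\vlam,\Lambda_l(\vu))\le g^l(\vv,\vlam)-f^l(\vv)+N_+B\|\vu-\vv\|.
\]
\end{lemma}

Taking $\vu=\vv$ shows that $f^l(\vv)=\min_{\vlam}g^l(\vv,\vlam)$ and that $\Lambda_l(\vv)$ is the set of minimizers. All lemmas are proved in Appendix~\ref{app:lemmas}.

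\section{Nearly Critical Points and Moreau Envelopes}

We write $\vxi\in\partial f(\vw)$ if $f(\vv)\ge f(\vw)+\langle\vxi,\vv-\vw\rangle+o(\|\vv-\vw\|)$ as $\vv\to\vw$.

\begin{definition}[\citealp{yao2022}]\label{def:critical}
A random vector $\vw$ is a \emph{nearly $\epsilon$-critical point} of \eqref{eq:problem} if there are random vectors $\vw'$, $\vw''$ and $\vxi\in\partial f^n(\vw')-\partial f^m(\vw'')$ for which $\E\|\vxi\|$, $\E\|\vw-\vw'\|$ and $\E\|\vw-\vw''\|$ are all at most $\epsilon$.
\end{definition}

Let $\rho:=N_+N_-L$ and fix $\mu>0$ with $\sigma:=\mu^{-1}-\rho>0$. The proximal objectives, the Moreau envelopes and their difference are
\[
P_l(\vv;\vw):=f^l(\vv)+\frac{\|\vv-\vw\|^2}{2\mu},\qquad
f^l_\mu(\vw):=\inf_{\vv}P_l(\vv;\vw),\qquad
F^\mu:=f^n_\mu-f^m_\mu .
\]

\begin{lemma}\label{lem:prox}
Under Assumption~\ref{ass}, the function $g^l(\vv,\vlam)+\frac{\rho}{2}\|\vv-\vw\|^2$ is convex in $(\vv,\vlam)$, and $P_l(\cdot\,;\vw)$ has a unique minimizer $\hv_l=\hv_l(\vw)$. For all $\vv$,
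\begin{equation}\label{eq:prox}
P_l(\vv;\vw)\ge f^l_\mu(\vw)+\frac{\sigma}{2}\|\vv-\hv_l\|^2,\qquad
\frac{\vw-\hv_l}{\mu}\in\partial f^l(\hv_l),\qquad
\|\vw-\hv_l\|\le\mu B_l .
\end{equation}
\end{lemma}

Thus $\mu^{-1}(\hv_m-\hv_n)\in\partial f^n(\hv_n)-\partial f^m(\hv_m)$, and the goal is to make $\hv_m-\hv_n$ small. The next lemma describes a step along an arbitrary estimate $\bu$ of this vector.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass}, let $0<\gamma\le\mu^2\sigma$ and $\vu=\hv_m(\vw)-\hv_n(\vw)$. Then $F^*\le F^\mu(\vw)\le F(\hv_m(\vw))$, and for every $\bu\in\R^p$,
\[
\|\vu\|^2\le\frac{2\mu^2}{\gamma}\Big(F^\mu(\vw)-F^\mu\big(\vw-\gamma\mu^{-1}\bu\big)\Big)+\|\bu-\vu\|^2 .
\]
\end{lemma}

\section{Algorithm for pAUC Optimization and Its Convergence}

The inner loop minimizes $g^l(\vv,\vlam)+\frac{1}{2\mu}\|\vv-\vw\|^2$. The optimality gap of this problem is
\[
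\Gamma_l(\vv,\vlam;\vw):=\big[g^l(\vv,\vlam)-f^l(\vv)\big]+\big[P_l(\vv;\vw)-f^l_\mu(\vw)\big].
\]
Both brackets are non-negative. Hence Lemmas~\ref{lem:prox} and~\ref{lem:sort} give, for every $\vu$,
\begin{align}
\tfrac{\sigma}{2}\|\vv-\hv_l(\vw)\|^2&\le\Gamma_l(\vv,\vlam;\vw),\label{eq:accuracy}\\
\dist(\vlam,\Lambda_l(\vu))&\le\Gamma_l(\vv,\vlam;\vw)+N_+B\|\vu-\vv\|.\label{eq:warm}
\end{align}
So the gap controls both the accuracy of the current inner run and the starting point of the next.

Algorithms~\ref{alg:sbcd} and~\ref{alg:agd} are those of \citet{yao2022}, with the step sizes of their theorem written in. All samples are uniform and independent, and the batch sizes $1\le I\le N_+$ and $1\le J\le N_-$ are arbitrary.

\begin{algorithm}[t]
\caption{Stochastic Block Coordinate Descent: $(\bv,\blam)=\mathrm{SBCD}(\vw,\vlam,T,\mu,l)$}
\label{alg:sbcd}
\begin{algorithmic}[1]
\State Let $(\vv^{(0)},\vlam^{(0)})=(\vw,\vlam)$, \ $r=\|\hv_l(\vw)-\vw\|$, \ $d=\dist(\vlam,\Lambda_l(\hv_l(\vw)))$.
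\State Let $\eta=r/(N_+N_-B\sqrt T)$ and $\theta=d/(N_-\sqrt{IT})$.
\For{$t=0,\dots,T-1$}
\State Draw $\mathcal I_t\subset\{1,\dots,N_+\}$ of size $I$ and $\mathcal J_t\subset\{1,\dots,N_-\}$ of size $J$.
\State $G^{(t)}_\vv=\frac{N_+N_-}{IJ}\sum_{i\in\mathcal I_t}\sum_{j\in\mathcal J_t}\nabla s_{ij}(\vv^{(t)})\,\mathbf 1\big(s_{ij}(\vv^{(t)})>\lambda^{(t)}_i\big)$
\State $G^{(t)}_{\lambda_i}=l-\frac{N_-}{J}\sum_{j\in\mathcal J_t}\mathbf 1\big(s_{ij}(\vv^{(t)})>\lambda^{(t)}_i\big)$ for $i\in\mathcal I_t$, and $G^{(t)}_{\lambda_i}=0$ for $i\notin\mathcal I_t$
\State $\vv^{(t+1)}=\argmin_{\vv}\big\{\langle G^{(t)}_\vv,\vv\rangle+\frac{\|\vv-\vw\|^2}{2\mu}+\frac{\|\vv-\vv^{(t)}\|^2}{2\eta}\big\}$ \quad (read as $\vv^{(t)}$ if $\eta=0$)
\State $\lambda_i^{(t+1)}=\lambda_i^{(t)}-\theta G^{(t)}_{\lambda_i}$ for all $i$
\EndFor
\State \textbf{Output:} $(\bv,\blam)=\frac1T\sum_{t<T}(\vv^{(t)},\vlam^{(t)})$.
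\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Approximate Gradient Descent}
\label{alg:agd}
\begin{algorithmic}[1]
\State \textbf{Input:} $\vw^{(0)}$, $\blam_m^{(0)}$, $\blam_n^{(0)}$, $\mu$, $\gamma$, and positive integers $K$ and $T_{k,l}$.
\For{$k=0,\dots,K-1$}
\State $(\bv_l^{(k)},\blam_l^{(k+1)})=\mathrm{SBCD}(\vw^{(k)},\blam_l^{(k)},T_{k,l},\mu,l)$ for $l=m,n$
\State $\vw^{(k+1)}=\vw^{(k)}-\gamma\mu^{-1}(\bv_m^{(k)}-\bv_n^{(k)})$
\EndFor
\State \textbf{Output:} $\bv_n^{(\bar k)}$, where $\bar k$ is uniform on $\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sbcd}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg:sbcd} satisfies
\[
\E\,\Gamma_l(\bv,\blam;\vw)\le\frac{N_+N_-}{\sqrt{IT}}\,(d+3N_+Br).
\]
\end{proposition}

The main theorem has a free parameter $\kappa$, which serves only for the comparison in Remark~\ref{rem:statement}. On a first reading one may set $\kappa=1$.

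\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\sigma=\mu^{-1}-\rho>0$, $0<\gamma\le\mu^2\sigma$, $\kappa\ge1$ and $\epsilon>0$. Put $\tilde\epsilon=\min\{1,\mu\}\,\epsilon$ and
\begin{equation}\label{eq:D}
D_l=\max\Big\{\dist\big(\blam_l^{(0)},\Lambda_l(\hv_l(\vw^{(0)}))\big),\
\frac\sigma2+N_+B\Big(1+\frac{2\gamma}{\mu}+\frac{\mu B_l/2+\gamma B_m+\gamma B_n}{\kappa}\Big)\Big\}.
\end{equation}
Run Algorithm~\ref{alg:agd} with
\begin{align}
T_{k,l}&\ge\frac{144N_+^2N_-^2D_l^2(k+1)^2}{I\sigma^2},\label{eq:T}\\
K&\ge\max\Big\{\frac{16\mu^2}{\gamma\tilde\epsilon^2}\big(F^\mu(\vw^{(0)})-F^*\big),\
\frac{96\kappa}{\tilde\epsilon^2}\log\frac{96\kappa}{\tilde\epsilon^2}\Big\}.\label{eq:K}
\end{align}
Then its output is a nearly $\epsilon$-critical point of \eqref{eq:problem}.
\end{theorem}

The proofs are in Appendices~\ref{app:prop} and~\ref{app:thm}. With the smallest admissible integers, $K=\tilde O(\epsilon^{-2})$, and the inner runs take $\sum_{k,l}T_{k,l}=O(K^3)=\tilde O(\epsilon^{-6})$ iterations in all.

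\begin{remark}[Relation to the printed statement]\label{rem:statement}
The theorem in Section~5 of \citet{yao2022} needs three corrections. Theorem~\ref{thm:main} contains the corrected statement, with its numerical constants.
\begin{enumerate}
\item The printed statement does not bound $\gamma$, but its proof assumes $\gamma\le1/L_\mu=\mu^2\sigma/2$. We allow twice this value.
\item The printed $K$ has $F(\hv_n(\vw^{(0)}))$ where \eqref{eq:K} has $F^\mu(\vw^{(0)})$. The inequality quoted in the original proof gives $F(\hv_m(\vw^{(0)}))$ instead, and this value is admissible here by Lemma~\ref{lem:descent}. With the index $n$ the statement is false (Appendix~\ref{app:index}).
\item The original proof takes $lB$ as the Lipschitz constant of $f^l$, omitting a factor $N_+$. Its inner iteration count is a maximum of three terms. The first is the right side of \eqref{eq:T}, with the second entry of \eqref{eq:D} replaced by
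\begin{equation}\label{eq:printed}
\frac\sigma2+\frac{\mu(lB)^2}{2}+N_+B+\frac{N_+B}{1-\mu\rho}\Big(\frac{2\gamma}{\mu}+\gamma\,mB+\gamma\,nB\Big).
\end{equation}
For large $N_+$, the printed inner and outer counts cannot both be kept (Appendix~\ref{app:factor}). Theorem~\ref{thm:main} allows either one to be kept. If $lB$, $mB$, $nB$ are corrected to $B_l$, $B_m$, $B_n$, then \eqref{eq:printed} is at least the second entry of \eqref{eq:D} with $\kappa=1$, so the constants $16$ and $96$ in the printed $K$ are valid. If \eqref{eq:printed} is left as it is, it is at least that entry with $\kappa=N_+^2$, so the printed inner counts are valid once $96$ is replaced by $96N_+^2$. For SoRR, where $N_+=1$, neither count needs this change.
\end{enumerate}
\end{remark}

\begin{remark}[Relation to the original proof]\label{rem:proof}
\citet{yao2022} apply their error bound at the exact proximal point of the current subproblem. This calls for a second convergence proposition, on the distance from the returned thresholds to the current optimal set. The motion of that set between subproblems must then be followed, using a perturbation lemma for intervals and the Lipschitz continuity of the proximal mapping, in an induction on two coupled estimates. We apply \eqref{eq:warm} with $\vv$ the \emph{computed} point and $\vu$ the \emph{next} proximal point. The intermediate optimal set never appears, and this part of the argument becomes the single estimate \eqref{eq:step}.

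The other parts also become shorter. Lemma~\ref{lem:sort} replaces the Lagrangian duality argument. The update of $\vv$ is treated as a plain subgradient step on a convex function, which replaces the proximal three-point analysis. Lemma~\ref{lem:descent} needs only the first inequality in \eqref{eq:prox}, so the cited results on the differentiability and smoothness of Moreau envelopes are no longer required.
\end{remark}

\section{Conclusion}

The $\tilde O(\epsilon^{-6})$ guarantee for AGD-SBCD follows from a sorting inequality, the standard estimate for subgradient steps, and a one-step descent inequality. As in the original theorem, the step sizes $\eta$ and $\theta$ depend on distances to the solution of the inner problem, which are not known in practice. We have not addressed this limitation, nor whether another algorithm can improve the exponent $6$ for this problem.

\appendix
\section*{Appendix}

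\section{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
Sort each row and use $[x]_+-x=[-x]_+$ for its $l$ largest entries. This gives
\[
g^l(\vv,\vlam)-f^l(\vv)=\sum_{i=1}^{N_+}\Big(\sum_{j\le l}[\lambda_i-s_{i[j]}(\vv)]_++\sum_{j>l}[s_{i[j]}(\vv)-\lambda_i]_+\Big).
\]
The right side vanishes on $\Lambda_l(\vv)$. The distance from $\lambda_i$ to the $i$th factor of the box $\Lambda_l(\vu)$ is $\max\{0,\ \lambda_i-s_{i[l]}(\vu),\ s_{i[l+1]}(\vu)-\lambda_i\}$. Since the $s_{i[j]}$ are $B$-Lipschitz, this is at most the $i$th summand above plus $B\|\vu-\vv\|$. Sum over $i$ and use $\|\cdot\|\le\|\cdot\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
With $q(\vv)=\frac L2\|\vv-\vw\|^2$,
\begin{equation}\label{eq:max}
g^l(\vv,\vlam)+\frac\rho2\|\vv-\vw\|^2=l\sum_i\lambda_i+\sum_{i,j}\max\big\{s_{ij}(\vv)+q(\vv)-\lambda_i,\ q(\vv)\big\}.
\end{equation}
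Both entries of each maximum are convex by Assumption~\ref{ass}(a), so \eqref{eq:max} is convex. Minimizing over $\vlam$ preserves convexity, and adding $\frac\sigma2\|\vv-\vw\|^2$ then gives $P_l(\cdot\,;\vw)$. This function is therefore $\sigma$-strongly convex, which yields the unique minimizer and the first claim in \eqref{eq:prox}. Expanding $P_l(\vv;\vw)\ge P_l(\hv_l;\vw)$ gives
\[
f^l(\vv)\ge f^l(\hv_l)+\mu^{-1}\langle\vw-\hv_l,\vv-\hv_l\rangle-\tfrac1{2\mu}\|\vv-\hv_l\|^2,
\]
which proves the second claim. The third follows because subgradients of a $B_l$-Lipschitz function have norm at most $B_l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We have $P_n(\cdot\,;\vw)-P_m(\cdot\,;\vw)=F$. Evaluating at $\hv_n$ and at $\hv_m$ gives $F^*\le F(\hv_n)\le F^\mu(\vw)\le F(\hv_m)$.

Let $\vh=\gamma\mu^{-2}\bu$ and $\vw^+=\vw-\mu\vh$. Then $P_l(\vv;\vw^+)=P_l(\vv;\vw)+\langle\vh,\vv\rangle+c$, where $c$ depends on neither $\vv$ nor $l$. Taking $\vv=\hv_n$ for $l=n$, and using \eqref{eq:prox} for $l=m$, we get
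\begin{align*}
f^n_\mu(\vw^+)-f^n_\mu(\vw)-c&\le\langle\vh,\hv_n\rangle,\\
f^m_\mu(\vw^+)-f^m_\mu(\vw)-c&\ge\min_{\vv}\Big\{\frac\sigma2\|\vv-\hv_m\|^2+\langle\vh,\vv\rangle\Big\}
=\langle\vh,\hv_m\rangle-\frac{\|\vh\|^2}{2\sigma}.
\end{align*}
Subtracting and using $\sigma\ge\gamma\mu^{-2}$ gives
\[
F^\mu(\vw^+)-F^\mu(\vw)\le\frac{\gamma}{2\mu^2}\big(\|\bu\|^2-2\langle\bu,\vu\rangle\big)
=\frac{\gamma}{2\mu^2}\big(\|\bu-\vu\|^2-\|\vu\|^2\big).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sbcd}}\label{app:prop}

\begin{proof}
Put $M=N_+N_-B$, $a=\mu\eta/(\mu+\eta)$, and
\[
\vy_t=G^{(t)}_\vv+\mu^{-1}(\vv^{(t)}-\vw),\qquad \vz_t=\tfrac{N_+}{I}\big(G^{(t)}_{\lambda_i}\big)_{i=1}^{N_+}.
\]
Solving the quadratic problem in Algorithm~\ref{alg:sbcd} shows that its updates are
\[
\vv^{(t+1)}=\vv^{(t)}-a\,\vy_t,\qquad \vlam^{(t+1)}=\vlam^{(t)}-\tfrac{\theta I}{N_+}\,\vz_t .
\]
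The vector $\vv^{(t+1)}-\vw=(1-\frac a\mu)(\vv^{(t)}-\vw)+\frac a\mu(-\mu G^{(t)}_\vv)$ is a convex combination, and $\|G^{(t)}_\vv\|\le M$. Hence $\|\vv^{(t)}-\vw\|\le\mu M$ and $\|\vy_t\|\le2M$ for all $t$. Also $\|\vz_t\|\le N_+N_-/\sqrt I$, since $|G^{(t)}_{\lambda_i}|\le N_-$.

Given the past, the mean of $(\vy_t,\vz_t)$ is a subgradient of the convex function $\Gamma_l(\cdot,\cdot\,;\vw)$ at $(\vv^{(t)},\vlam^{(t)})$. Indeed, $\Gamma_l$ is \eqref{eq:max} plus $\frac\sigma2\|\vv-\vw\|^2$ plus a constant, and the mean is obtained by differentiating an active entry of each maximum. Let $\vlam^*$ be the point of $\Lambda_l(\hv_l)$ nearest to $\vlam^{(0)}$. Since $\Gamma_l(\hv_l,\vlam^*;\vw)=0$, convexity gives
\begin{equation}\label{eq:regret}
\E\,\Gamma_l(\bv,\blam;\vw)\le\E\Big[\frac1T\sum_{t<T}\langle\vy_t,\vv^{(t)}-\hv_l\rangle+\frac1T\sum_{t<T}\langle\vz_t,\vlam^{(t)}-\vlam^*\rangle\Big].
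\end{equation}
For any sequence $\vx_{t+1}=\vx_t-b\,\vu_t$ with $b>0$ and $\|\vu_t\|\le U$, expanding $\|\vx_{t+1}-\vx^*\|^2$ and telescoping gives
\[
\frac1T\sum_{t<T}\langle\vu_t,\vx_t-\vx^*\rangle\le\frac{\|\vx_0-\vx^*\|^2}{2bT}+\frac{bU^2}{2}.
\]
So the second average in \eqref{eq:regret} is at most $N_+N_-d/\sqrt{IT}$. Since $a\le\eta$ and $r\le\mu B_l\le\mu M$, the first is at most
\[
\frac{r^2}{2T}\Big(\frac1\eta+\frac1\mu\Big)+2\eta M^2\le\frac{3Mr}{\sqrt T}\le\frac{N_+N_-}{\sqrt{IT}}\cdot3N_+Br .
\]
If $r=0$ or $d=0$, the corresponding block stays at its target, so its average is zero and the same bound holds.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
All random variables take finitely many values, so all expectations are finite. Write $\hv_l^{(k)}=\hv_l(\vw^{(k)})$ and $d_l^{(k)}=\dist(\blam_l^{(k)},\Lambda_l(\hv_l^{(k)}))$. We show by induction on $k$ that
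\begin{equation}\label{eq:claim}
\delta_l^{(k)}:=\E\,\Gamma_l(\bv_l^{(k)},\blam_l^{(k+1)};\vw^{(k)})\le\frac{\kappa\sigma}{k+1}\qquad\text{for }l=m,n.
\end{equation}
Apply Proposition~\ref{prop:sbcd} conditionally on the earlier outer iterations. By \eqref{eq:T} and the bound $3N_+Br\le3N_+B\mu B_l\le6\kappa D_l$,
\[
\delta_l^{(k)}\le\frac{\sigma}{12D_l(k+1)}\big(\E d_l^{(k)}+6\kappa D_l\big).
\]
So \eqref{eq:claim} holds whenever $\E d_l^{(k)}\le6\kappa D_l$. For $k=0$ this is true by \eqref{eq:D}.

Suppose \eqref{eq:claim} holds for $k$. Then \eqref{eq:accuracy} gives
\begin{equation}\label{eq:error}
\E\|\bv_l^{(k)}-\hv_l^{(k)}\|^2\le\frac{2\kappa}{k+1},
\end{equation}
and hence $\E\|\bv_l^{(k)}-\vw^{(k)}\|\le2\kappa+\mu B_l$ for $l=m,n$ by \eqref{eq:prox}. Now use \eqref{eq:warm} with $\vu=\hv_l^{(k+1)}$:
\begin{align}
\E d_l^{(k+1)}
&\le\delta_l^{(k)}+N_+B\,\E\Big[\|\hv_l^{(k+1)}-\vw^{(k+1)}\|+\|\vw^{(k+1)}-\vw^{(k)}\|+\|\vw^{(k)}-\bv_l^{(k)}\|\Big]\nonumber\\
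&\le\kappa\sigma+N_+B\Big[\mu B_l+\frac\gamma\mu(4\kappa+\mu B_m+\mu B_n)+(2\kappa+\mu B_l)\Big]\le4\kappa D_l .\label{eq:step}
\end{align}
This completes the induction, and \eqref{eq:error} holds for all $k<K$.

Let $x=96\kappa/\tilde\epsilon^2$. Since $K\ge x\log x$ and $1+\log(K/x)\le K/x$, we have $1+\log K\le2K/x$. Averaging \eqref{eq:error} over $k$ therefore gives
\begin{equation}\label{eq:average}
\E\|\bv_l^{(\bar k)}-\hv_l^{(\bar k)}\|^2\le\frac{2\kappa(1+\log K)}{K}\le\frac{\tilde\epsilon^2}{24}.
\end{equation}
Set $\vw'=\hv_n^{(\bar k)}$, $\vw''=\hv_m^{(\bar k)}$ and $\vxi=\mu^{-1}(\vw''-\vw')$. By \eqref{eq:prox}, $\vxi\in\partial f^n(\vw')-\partial f^m(\vw'')$. Apply Lemma~\ref{lem:descent} at $\vw^{(k)}$ with $\bu=\bv_m^{(k)}-\bv_n^{(k)}$, and average over $k$. The values of $F^\mu$ telescope, so \eqref{eq:average} and \eqref{eq:K} yield
\[
\E\|\vw''-\vw'\|^2\le\frac{2\mu^2}{\gamma K}\big(F^\mu(\vw^{(0)})-F^*\big)+4\cdot\frac{\tilde\epsilon^2}{24}\le\frac{7\tilde\epsilon^2}{24}.
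\]
Thus $\E\|\vxi\|^2\le\frac7{24}\epsilon^2$, $\E\|\bv_n^{(\bar k)}-\vw'\|^2\le\frac1{24}\epsilon^2$ and $\E\|\bv_n^{(\bar k)}-\vw''\|^2\le2(\frac1{24}+\frac7{24})\epsilon^2<\epsilon^2$. By Jensen's inequality, $\bv_n^{(\bar k)}$ satisfies Definition~\ref{def:critical}.
\end{proof}

\section{Necessity of the Corrections}

This appendix supports Remark~\ref{rem:statement} and is not part of the proof of Theorem~\ref{thm:main}. Both examples have $p=1$, $m=1$, $n=2$ and $\mu=1$, with any fixed $\gamma\in(0,\frac14]$ and $\epsilon\in(0,\frac14)$. In both, $s_{ij}=s_j$ does not depend on $i$. Such losses arise from $\ell(z)=-z$, $h_w(\vx_i^+)=0$ and $h_w(\vx_j^-)=s_j(w)$. We use the printed iteration counts, rounded up, and write $X$ for the output of Algorithm~\ref{alg:agd}.

\subsection{The Index in the Outer Iteration Count}\label{app:index}

Let $N_+=1$, $N_-=4$, $R>2$ and
\[
s_1(v)=0,\qquad s_2(v)=-R(v+1),\qquad s_3(v)=-R-v,\qquad s_4(v)=-R-1 .
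\]
Here $L=0$, $F$ is the second largest of these functions, and $F^*=-R-1=F(0)-1$. Since $\partial f^n(0)=[-R,-1]$ and $\partial f^m(-1)=[-R,0]$, we have $\hat v_n(w)=0$ and $\hat v_m(w)=-1$ for $w\in[-R,-1]$. Start at $w^{(0)}=-R/2$. The printed $K$ uses $F(\hat v_n(w^{(0)}))-F^*=1$, so it does not depend on $R$.

The bounds \eqref{eq:error} and \eqref{eq:average} hold with $\kappa=1$, because their proofs do not use the first entry of \eqref{eq:K}. If some $w^{(k)}$ with $k<K$ lies outside $[-R,-1]$, then
\[
\sum_{k<K}\big(1+|\bar v_m^{(k)}-\hat v_m^{(k)}|+|\bar v_n^{(k)}-\hat v_n^{(k)}|\big)\ge R/2-1 .
\]
The left side has mean at most $4K$. By Markov's inequality, $\Pr(\hat v_n^{(\bar k)}=0)\to1$ as $R\to\infty$.

On $(-1,1)$ we have $f^m=0$ and $\partial f^n\subset[-R,-1]$. So $\xi\in\partial f^n(w')-\partial f^m(w'')$ forces $\max\{|\xi|,|w'|,|w''|\}\ge1$. If $X$ were nearly $\epsilon$-critical, we would get
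\[
\Pr(\hat v_n^{(\bar k)}=0)\le\E\big[|\xi|+|X-w'|+|X-w''|+|X-\hat v_n^{(\bar k)}|\big]\le4\epsilon<1,
\]
which fails for large $R$.

\subsection{The Missing Factor in the Inner Iteration Count}\label{app:factor}

Let $N_+=I=R$ be a large integer, $N_-=2$ and $J=1$. Put $\chi(v)=(3v+|v|)/16$, let $\clip$ be the projection onto $[-1,1]$, and define
\[
s_1'(v)=\clip\big(2+v/(4R)\big),\qquad s_2'(v)=\clip\big(\chi(v)/R\big).
\]
Then $B=1$, $L=1/(4R)$ and $\rho=\sigma=\frac12$. The two derivatives agree for $|v|\ge12R$, so we can choose the constants of integration with $s_1>s_2$ everywhere. Then $F=Rs_2$, which is minimized at $0$. For $w^{(0)}=R$ both proximal points are $0$. Hence $K$ does not depend on $R$, whichever index is used in it. Choose $\blam_l^{(0)}\in\Lambda_l(0)$, with all entries of $\blam_n^{(0)}$ below $\min s_2$.

Consider the first inner run with $l=n$, and let $R\to\infty$. The quantity \eqref{eq:printed} is $\Theta(R)$, and the other two terms in the printed count are $O(R^2)$. So $T=\Theta(R^3)$, $\theta=0$, and the step size of Appendix~\ref{app:prop} is $a=\Theta(R^{-3/2})$. By that appendix, the iterates $v_t$ stay in $[-R,3R]$ and each step has length at most $4Ra\le1$. On this interval the update reads
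\[
v_{t+1}=v_t-a\big(v_t+\chi(v_t)+\zeta_t\,(R-\chi(v_t))\big),
\]
where the $\zeta_t$ are independent uniform signs and $R-\chi(v_t)\ge R/4$.

Let $A=\frac1T\sum_{t<T}\E|v_t|$ and $V(v)=\sqrt{1+v^2}$. We have $|V'|\le1$, and $V''\ge(2+|v_t|)^{-3}$ between $v_t$ and $v_{t+1}$. Taylor's formula gives
\[
\E\big[V(v_{t+1})-V(v_t)\big]\ge-\tfrac54\,a\,\E|v_t|+\tfrac1{32}a^2R^2\,\E\big[(2+|v_t|)^{-3}\big].
\]
Summing over $t$ and applying Jensen's inequality, we obtain
\[
\frac{2R}{aT}\ge-\frac54A+\frac{aR^2}{32(2+A)^3}.
\]
Since $R/(aT)\to0$ and $aR^2\to\infty$, it follows that $A\to\infty$. Summing the update itself gives $19\,\E\bar v_n^{(0)}+A=16(R-\E v_T)/(aT)\to0$. Hence $\E|\bar v_n^{(0)}|\to\infty$.

On $[-R,3R]$ we have $|F'(v)|=|\chi(v)|\ge|v|/8$, and $\bar k=0$ with probability $1/K$. Therefore $\E|F'(X)|\to\infty$. On the other hand, $f^m$ and $f^n$ have $\frac12$-Lipschitz derivatives, so a nearly $\epsilon$-critical $X$ would satisfy $\E|F'(X)|\le2\epsilon$. Thus $X$ is not nearly $\epsilon$-critical for large $R$.

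\end{document}
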